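# Cycle Self-Training without Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle self-training (CST) adapts a classifier to a new domain by requiring that a second classifier, fitted to its pseudo-labels, be accurate on the source data. Liu, Wang and Long bound its target error by the training objective under an expansion assumption. Their proof uses seven lemmas and multi-class margin theory. In this paper, we give a proof from two short lemmas and the basic Rademacher inequality. The key observation is that the uncertainty penalty already in the objective makes the margin analysis unnecessary. On each class, this penalty either covers the whole error or covers the gap between the zero-one loss and the perceptron loss. The resulting bound has no margin parameter, needs no symmetry of the function class, and implies the original bound at every margin. We also show by counterexample that two misprints in the original statement must be corrected.

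## 1 Introduction

In unsupervised domain adaptation, labels come from a source distribution while accuracy is measured on a target distribution. Self-training supplies the missing target labels from a source model $f_s$, but these pseudo-labels may be wrong. CST [7] tests them by fitting a target model $f_t$ to them and evaluating $f_t$ on the source.

The main guarantee for CST is Theorem 2 of Liu, Wang and Long [7], which builds on their population bound, Theorem 1. It controls the target error of $f_s$ by three empirical quantities: the margin loss of $f_t$ on the source labels, its margin loss on the pseudo-labels, and its uncertainty. The original proof establishes generalization separately for each quantity. The second needs the most care, because pseudo-labels depend discontinuously on the scores of $f_s$.

In this work, we first point out that the original argument leaves the uncertainty penalty unused on exactly those classes where the other two terms matter. We use it there to replace the zero-one loss by a plain difference of two scores. The pseudo-label term then needs no contraction argument, and the margin loss enters only in a final pointwise comparison.

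We obtain both theorems with their original constants, under fewer assumptions, together with a stronger bound. The complete proof is in Appendices A.1 and A.2 and invokes no lemma of [7]. Theorems 3 and 4 of [7] concern one constructed example and are not our subject.

## 2 Preliminaries

Let $(\mathcal X,d)$ be a metric space and $K\ge2$. The source $P$ and target $Q$ are distributions on $\mathcal X\times[K]$ with the same class probabilities $\pi_i$. Their class conditionals are $P_i$ and $Q_i$, and we put $\mu_i=\frac12(P_i+Q_i)$. We observe i.i.d. samples $\widehat P$ (labeled, of size $n_s$) and $\widehat Q$ (unlabeled, of size $n_t$). As in [7], all sets and suprema are taken to be measurable.

A model $f:\mathcal X\to[0,1]^K$ predicts $\tilde f(x)=\arg\max_k f(x)_{[k]}$, with a fixed rule for ties. $\mathrm{Err}$ denotes its misclassification probability.

**Robustness.** Let $\mathcal N(x)=\{x':d(x,x')\le\xi\}$ and $\mathcal N(A)=\bigcup_{x\in A}\mathcal N(x)$. The non-robust set of $f$ and its mass are
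$$B(f)=\{x:\tilde f(x')\ne\tilde f(x)\text{ for some }x'\in\mathcal N(x)\},\qquad R(f)=\sum_i\pi_i\,\mu_i(B(f)).$$

**The CST Objective.** Let $\mathcal M(v,y)=v_{[y]}-\max_{k\ne y}v_{[k]}$. Let $\mathcal M(v)$ be the largest coordinate of $v$ minus the second largest, and call $U(v)=1-\mathcal M(v)$ the *uncertainty*. The usual margin loss is
$$l_\gamma(v,y)=\min\{1,\max\{0,1-\mathcal M(v,y)/\gamma\}\}.$$
For a constant $\tau>0$ specified in Theorem 2, the objective analyzed in [7] is
$$L_{\rm CST}(f_s,f_t)=\mathbb E_{\widehat P}\,l_\gamma(f_t(x),y)+\mathbb E_{\widehat Q}\,l_\gamma(f_t(x),\tilde f_s(x))+\frac1\tau\,\mathbb E_{\frac12(\widehat P+\widehat Q)}U(f_t(x)).$$

**Rademacher Complexity.** For a real-valued class $\mathcal H$, a sample $S=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_j$, put
$$\widehat{\mathcal R}(\mathcal H|_S)=\frac1n\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_j\sigma_jh(z_j).$$
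This quantity is nonnegative, subadditive under sums of classes, and unchanged when $\mathcal H$ is negated. We follow two conventions of [7]. For a class $\mathcal F$ of models, $\widehat{\mathcal R}(\mathcal F|_S)$ is the sum of the complexities of its $K$ coordinate classes, and
$$\tilde{\mathcal F}\times\mathcal F=\{x\mapsto f(x)_{[\tilde f'(x)]}:f,f'\in\mathcal F\}.$$

We quote one textbook result, which the original proof also uses [10, Theorem 3.3]. If $\mathcal H$ takes values in $[0,b]$ and $S$ is i.i.d., then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\mathbb Eh\le\mathbb E_Sh+2\widehat{\mathcal R}(\mathcal H|_S)+3b\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

### 2.1 Limitations of the Margin-Based Proof

The proof in [7] first bounds the target error by a *sum* involving source error, disagreement and non-robustness. It then estimates these three terms separately. This takes a multi-class margin bound, a second margin bound for pseudo-labels, a deviation bound for the uncertainty, and complexity estimates for unions, maxima and second-largest coordinates. The pseudo-label bound also requires $\mathcal F$ to be closed under permutations of coordinates, in order to handle the best score outside a label that varies with $f_s$.

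Passing to the sum loses information. On each class, expansion gives an *alternative*: either non-robustness alone covers the error, or that term is not needed at all. Our proof keeps this alternative until after a surrogate loss has been chosen.

## 3 Approach

**Perceptron Loss.** Our surrogate is the perceptron loss $D(v,y)=\max_kv_{[k]}-v_{[y]}$ (see [6]). It lies below the zero-one loss, but by no more than the uncertainty. For $v\in[0,1]^K$ with prediction $\tilde v$,
$$D(v,y)\ \le\ \mathbb I(\tilde v\ne y)\ \le\ D(v,y)+U(v).\tag{2}$$
Indeed, $D(v,y)=0$ if $\tilde v=y$, and $\mathcal M(v)\le D(v,y)\le1$ otherwise.

**Pseudo-labels.** On a pseudo-label, this loss is just a difference of two members of $\tilde{\mathcal F}\times\mathcal F$:
$$D(f_t(x),\tilde f_s(x))=f_t(x)_{[\tilde f_t(x)]}-f_t(x)_{[\tilde f_s(x)]}.\tag{3}$$

**One Loss for Both Domains.** We therefore work with
$$\ell(v,y)=D(v,y)+\frac{U(v)}{2\tau},\qquad L_0(f_s,f_t)=\mathbb E_{\widehat P}\,\ell(f_t(x),y)+\mathbb E_{\widehat Q}\,\ell(f_t(x),\tilde f_s(x)).$$
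Since $D(v,y)\le\mathbb I(\tilde v\ne y)\le l_\gamma(v,y)$, we have $L_0\le L_{\rm CST}$ for every $\gamma>0$.

## 4 Theoretical Analysis

We first state the guarantees and then explain how they differ from the printed statements of [7]. Proofs are in Appendix A.

### 4.1 Guarantees under the Expansion Assumption

Fix $q,\epsilon\in(0,1)$ and write $\kappa=\min\{\epsilon,q\}$.

**Assumption 1 (constant expansion [11, 2, 7]).** For every class $i$ and every $A\subseteq\mathcal X$ with $q<\mu_i(A)\le\frac12$, we have $\mu_i(\mathcal N(A)\setminus A)\ge\kappa$.

The condition in [7] asks for the larger boundary mass $\mu_i(\mathcal N(A)\setminus A)>\min\{\epsilon,\mu_i(A)\}$, which we do not need.

**Theorem 1.** *Under Assumption 1, if $Q(\tilde f_s\ne\tilde f_t)\le c$ and $R(f_t)\le\rho$, then*
$$\mathrm{Err}_Q(f_s)\le\mathrm{Err}_P(f_t)+c+2q+\frac{\rho}{\min\{\epsilon,q\}}.$$

**Theorem 2.** *Let Assumption 1 hold, let each coordinate of each $f\in\mathcal F$ be $L_f$-Lipschitz, and let $\tau=(1-2L_f\xi)\min\{\epsilon,q\}>0$. With probability at least $1-\delta$, for all $f_s,f_t\in\mathcal F$ and all $\gamma>0$,*
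$$\begin{aligned}\mathrm{Err}_Q(f_s)\le{}&L_{\rm CST}(f_s,f_t)+2q+\frac{4K}{\gamma}\Big[\widehat{\mathcal R}(\mathcal F|_{\widehat P})+\widehat{\mathcal R}(\tilde{\mathcal F}\times\mathcal F|_{\widehat Q})\Big]\\&+\frac2\tau\Big[\widehat{\mathcal R}(\mathcal F|_{\widehat P})+\widehat{\mathcal R}(\mathcal F|_{\widehat Q})\Big]+\zeta,\end{aligned}\tag{4}$$
*where*
$$\zeta=\frac3\tau\left(\sqrt{\frac{\log(4/\delta)}{2n_s}}+\sqrt{\frac{\log(4/\delta)}{2n_t}}\right).$$
*Moreover, (4) remains true with $L_{\rm CST}$ replaced by $L_0$ and $4K/\gamma$ replaced by $4$.*

**Main insights.** Applied to a minimizer of $L_{\rm CST}$, inequality (4) is Theorem 2 of [7]. There $\zeta$ is given in $O(\cdot)$ notation, and that proof also incurs the factor $1/\tau$. The last sentence of Theorem 2 shows that the trade-off in $\gamma$ and the explicit factor $K$ can both be removed. We also drop three hypotheses of [7]: closure of $\mathcal F$ under permutations, the condition $0\in\mathcal F$, and disjointness of the class supports.

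### 4.2 Hard Cases for the Printed Statements

In two places, we have stated what the proof in [7] uses rather than what is printed.

- The expansion condition is printed for $q<\mu_i(A)<\frac12$, but the proof also applies it at mass $\frac12$. For atomless $\mu_i$ this makes no difference, since the printed condition then implies Assumption 1 (Appendix A.3).
- The constant is printed as $\tau=1-2L_f\xi\min\{\epsilon,q\}$. Substituting Lemma 3 of [7] into its Theorem 1 gives the parenthesized constant used above.

Neither correction can be avoided.

**Proposition 1.** *Even under the three additional hypotheses of [7]:*

*(a) Theorems 1 and 2 are false if expansion is assumed only for $q<\mu_i(A)<\frac12$.*

*(b) With $\tau=1-2L_f\xi\min\{\epsilon,q\}$, inequality (4) can fail for the minimizer of $L_{\rm CST}$ with probability tending to one.*

There is also a sign slip in the ramp formula of [7], which read literally would penalize correct predictions. Our $l_\gamma$ is the standard loss required by the margin bound quoted there.

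## 5 Related Work

**Expansion and Self-Training.** Balcan, Blum and Yang [1] used expansion to study co-training, and Wei et al. [11] developed it for self-training. Cai et al. [2] applied it to mixtures of source and target subpopulations, with the endpoint $\frac12$ included. Lang et al. [5] use expansion for weak-to-strong generalization, and Chen et al. [3] state regression analogues of the CST bounds.

The only earlier proof of Theorems 1 and 2 that we know is that of [7], and we keep two of its ideas. Our Lemma 1 condenses the expansion argument of its Lemma 2, and the fact that non-robust points are uncertain underlies its Lemma 3. Both are proved again below. What we add is the class-by-class use of (2), which together with (3) removes the margin analysis.

**Contraction Inequalities.** Lemma 2 is a sup-norm variant of Maurer's vector contraction inequality [8]. We follow his proof, which extends that of Meir and Zhang [9]. For the sup norm, Jensen's inequality takes the place of Khintchine's and saves a factor $\sqrt2$. Foster and Rakhlin [4] give a different sup-norm inequality in terms of worst-case complexities.

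## 6 Conclusion

The guarantee for CST follows from an alternative on each class and one application of the Rademacher inequality on each domain. The uncertainty penalty both enforces robustness and closes the gap between the perceptron loss and the zero-one loss. Using it for both purposes shortens the proof and strengthens the bound.

## A Details in Section 4

### A.1 Proof of Theorem 1

Both theorems rest on the following alternative.

**Lemma 1 (Non-robustness or transfer).** *Under Assumption 1, for all models $f_s,f_t$ and every class $i$, either $\mu_i(B(f_t))\ge\kappa$, or*
$$\mathrm{Err}_{Q_i}(f_s)\le\mathrm{Err}_{P_i}(f_t)+Q_i(\tilde f_t\ne\tilde f_s)+2q.\tag{5}$$

*Proof.* Let $A=\{\tilde f_t\ne i\}$, so that $\mathrm{Err}_{Q_i}(f_s)\le Q_i(A)+Q_i(\tilde f_t\ne\tilde f_s)$. If (5) fails, then
$$Q_i(A)-P_i(A)=P_i(A^c)-Q_i(A^c)>2q.$$
Hence $A$ and $A^c$ both have $\mu_i$-mass greater than $q$. One of them, say $C$, has mass at most $\frac12$, so $\mu_i(\mathcal N(C)\setminus C)\ge\kappa$. Every point of $\mathcal N(C)\setminus C$ has a neighbor in $C$, where the prediction is different, and so lies in $B(f_t)$. ∎

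*Proof of Theorem 1.* Add $\mu_i(B(f_t))/\kappa$ to the right side of (5). The resulting inequality holds in both cases of Lemma 1, because an error probability is at most $1$. Average it with the weights $\pi_i$. ∎

### A.2 Proof of Theorem 2

**Lemma 2 (Sup-norm contraction, after Maurer [8]).** *Let $S=(x_1,\dots,x_n)$, and let $\varphi_1,\dots,\varphi_n:[0,1]^K\to\mathbb R$ be $\Lambda$-Lipschitz for the sup norm. Then*
$$\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_j\sigma_j\varphi_j(f(x_j))\le\Lambda\,\widehat{\mathcal R}(\mathcal F|_S).$$

*Proof.* Rescale so that $\Lambda=1$, and take new independent signs $\sigma_{jk}$. Fix $j$ and a bounded function $a:\mathcal F\to\mathbb R$. Given $g,g'\in\mathcal F$, let $m$ be a coordinate in which $g(x_j)$ and $g'(x_j)$ differ most. Then
$$\begin{aligned}\tfrac12\big[a(g)+\varphi_j(g(x_j))\big]+\tfrac12\big[a(g')-\varphi_j(g'(x_j))\big]&\le\tfrac12\big[a(g)+a(g')+|g(x_j)_{[m]}-g'(x_j)_{[m]}|\big]\\&\le\mathbb E\sup_f\big[a(f)+\sigma_{jm}f(x_j)_{[m]}\big]\\&\le\mathbb E\sup_f\Big[a(f)+\sum_k\sigma_{jk}f(x_j)_{[k]}\Big].\end{aligned}$$
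The last step is Jensen's inequality in the signs with $k\ne m$. The supremum of the left side over $g,g'$ equals $\mathbb E\sup_f[a(f)+\sigma_j\varphi_j(f(x_j))]$.

Apply this for $j=1,\dots,n$ in turn, conditioning on the other signs and taking $a$ to be the sum of the other terms. This gives
$$\mathbb E\sup_f\sum_j\sigma_j\varphi_j(f(x_j))\le\mathbb E\sup_f\sum_{k}\sum_j\sigma_{jk}f(x_j)_{[k]}\le n\,\widehat{\mathcal R}(\mathcal F|_S).\qquad∎$$

*Proof of Theorem 2.* All terms in the bounds are nonnegative, so we may assume $q<\frac12$. Then $1/\tau\ge2$.

**Step 1: population bound.** We claim that for every class $i$,
$$\mathrm{Err}_{Q_i}(f_s)\le\mathbb E_{P_i}D(f_t(x),i)+\mathbb E_{Q_i}D(f_t(x),\tilde f_s(x))+\frac1\tau\,\mathbb E_{\mu_i}U(f_t(x))+2q.\tag{6}$$
If (5) holds, apply (2) to the two probabilities on its right side. The uncertainty terms add up to $2\,\mathbb E_{\mu_i}U(f_t(x))$, and (6) follows from $2\le1/\tau$.

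Otherwise $\mu_i(B(f_t))\ge\kappa$ by Lemma 1. At a point $x\in B(f_t)$, moving each score by at most $L_f\xi$ changes the prediction, so $\mathcal M(f_t(x))\le2L_f\xi$. Thus $\mathbb E_{\mu_i}U(f_t(x))\ge(1-2L_f\xi)\kappa=\tau$, and the right side of (6) is at least $1$.

Averaging (6) with the weights $\pi_i$ gives
$$\mathrm{Err}_Q(f_s)\le\mathbb E_P\,\ell(f_t(x),y)+\mathbb E_Q\,\ell(f_t(x),\tilde f_s(x))+2q.\tag{7}$$

**Step 2: sampling.** The largest and second-largest coordinates of a vector are $1$-Lipschitz for the sup norm. Hence $D(\cdot,y)$ and $U$ are $2$-Lipschitz. Let $f_s,f_t$ range over $\mathcal F$.

- By Lemma 2, the source losses $\ell(f_t(x),y)$ have complexity at most $(2+\frac1\tau)\widehat{\mathcal R}(\mathcal F|_{\widehat P})$.
- By (3) for $D$ and Lemma 2 for $U$, the target losses $\ell(f_t(x),\tilde f_s(x))$ have complexity at most $2\widehat{\mathcal R}(\tilde{\mathcal F}\times\mathcal F|_{\widehat Q})+\frac1\tau\widehat{\mathcal R}(\mathcal F|_{\widehat Q})$.

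Also $0\le\ell\le1+\frac1{2\tau}\le\frac1\tau$. Apply (1) to each expectation in (7), with $b=1/\tau$ and failure probability $\delta/2$. This proves (4) with $L_0$ in place of $L_{\rm CST}$ and $4$ in place of $4K/\gamma$.

**Step 3: every margin.** If $\gamma\le2$, then (4) follows from $L_0\le L_{\rm CST}$ and $4\le4K/\gamma$. If $\gamma>2$, then $l_\gamma\ge\frac12$ everywhere, because margins are at most $1$. In that case $L_{\rm CST}\ge1$ and (4) is immediate. ∎

### A.3 Details in Section 4.2

This subsection concerns only the misprints and is not used in the proofs above.

**The atomless case.** Suppose $\mu_i$ is atomless and satisfies the printed expansion condition, and let $\mu_i(A)=\frac12>q$. For $0<\eta<\frac12-q$, choose $A'\subset A$ of mass $\frac12-\eta$. Since
$$\mathcal N(A')\setminus A'\subseteq(\mathcal N(A)\setminus A)\cup(A\setminus A'),$$
we have $\mu_i(\mathcal N(A)\setminus A)\ge\kappa-\eta$. Letting $\eta\to0$ gives Assumption 1.

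*Proof of Proposition 1.* Take $\mathcal X=[-1,1]\times\{1,2\}$ with the $\ell_1$ metric. The point $(z,i)$ has label $i$, and the two labels are equally likely. Set $\xi=\frac1{50}$, $q=\epsilon=\frac1{200}$ and $\gamma=1$.

Let $f(z,i)_{[i]}$ be $\frac12-10z$ clipped to $[0,1]$, and let the two scores of $f$ sum to $1$. Let $\mathcal F$ consist of $f$, its coordinate swap, and $0$. We may take $L_f=10$. The model $f$ is correct for $z<0$ and wrong for $z>0$, and
$$U(f(z,i))=\max\{0,1-20|z|\}.$$
Since $\mathcal F$ is finite, all complexity terms tend to zero as $n_s,n_t\to\infty$, and so does $\zeta$.

(a) Let $P_i$ and $Q_i$ be the point masses at $(-1,i)$ and $(1,i)$. No set has $\mu_i$-mass in $(q,\frac12)$, so the printed expansion condition holds. We have $\mathrm{Err}_P(f)=R(f)=L_{\rm CST}(f,f)=0$, so $(f,f)$ is a minimizer. For this pair both bounds equal $0.01+o(1)$, whereas $\mathrm{Err}_Q(f)=1$.

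(b) Let $P_i$ and $Q_i$ be uniform on $[-1,0]\times\{i\}$ and $[0,1]\times\{i\}$. To check expansion, it suffices to consider a subset $A$ of the $i$-th segment with $q<\mu_i(A)\le\frac12$. If $\mathcal N(A)$ covers the segment, then $\mu_i(\mathcal N(A)\setminus A)\ge\frac12>\epsilon$. Otherwise, some point $x$ of the segment is at distance at least $\xi$ from $A$. Let $a$ be a point of the closure of $A$ nearest to $x$. The open interval of length $\xi$ from $a$ towards $x$ lies in $\mathcal N(A)\setminus A$ and has mass $\xi/2>\epsilon$. So both Assumption 1 and the printed condition hold.

The printed value of $\tau$ is $0.998$. By the law of large numbers, almost surely
$$L_{\rm CST}(f,f)\to\frac1{40}+\frac1{40}+\frac1{40\cdot0.998}<0.08.$$
Every other pair has limiting objective at least $\frac12$. If $f_t\ne f$, its source margin loss is $1$. If $f_t=f\ne f_s$, the two models disagree on at least half of $Q$. Hence, with probability tending to one, $(f,f)$ is the minimizer and the right side of (4) is below $0.1$. Yet $\mathrm{Err}_Q(f)=1$. ∎
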